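# Tight Lower Bounds for Feasible Working-Set Updates in Distributed Block-Diagonal Dual Linear SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed linear SVM solver of Lee & Roth (2015) obtains a direction from a block-diagonal model of the dual problem and follows it with an exact line search. Without constraints, searching over all past directions instead would give a square-root speedup. We show that the box constraints remove this gain in the worst case. We consider every method that starts from zero, solves the same sub-problems exactly, and then moves to any feasible point supported on instances that some direction has touched. For squared hinge loss on two machines, let $\kappa$ be the block-preconditioned condition number and $\rho=(\kappa-1)/(\kappa+1)$. Every such method has worst-case relative error at least $\rho^{2t}/72$ after $t$ rounds, already with eight features, while exact line search attains $\rho^{2t}$. For hinge loss on two equally loaded machines, with data in the unit ball and small regularization $\lambda$ and accuracy $\epsilon$, the worst case over all sample sizes is $\Theta(1/(\lambda\epsilon))$ rounds, already with four features. Exact line search attains this order too.

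## 1. Introduction

When training data are spread over several machines, the number of communication rounds often determines the training time. Given instances $(x_i,y_i)\in\mathbf R^n\times\{-1,1\}$, $i=1,\dots,l$, and $C>0$, a linear support vector machine (SVM) minimizes
$$f^P(w)\equiv\tfrac12\|w\|^2+C\sum_{i=1}^l\max(0,1-y_iw^Tx_i)^j,\tag{1}$$
with $j=1$ for L1-SVM and $j=2$ for L2-SVM. The dual problem is
$$\min_{0\le\alpha_i\le U}\quad f(\alpha)\equiv\tfrac12\alpha^T\bar Q\alpha-e^T\alpha .\tag{2}$$
Here $e$ is the all-ones vector, $\bar Q=Q+sI$, and $Q_{ij}=y_iy_jx_i^Tx_j$. The pair $(s,U)$ is $(0,C)$ for L1-SVM and $(1/(2C),\infty)$ for L2-SVM.

Lee & Roth (2015) solve (2) on $K$ machines by replacing $\bar Q$ with a block-diagonal matrix $H$, so that each machine computes its part of a direction locally. They then find the optimal feasible step along this direction with $O(1)$ extra communication, and they prove global linear convergence. We use their name, BQO-E, for this algorithm.

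Because the search is so cheap, a natural improvement is to enlarge it. One could give each machine its own step size, add momentum and clip to the box, or optimize over all past directions. One could even retrain the SVM on every instance the local solvers have ever used. There is reason to expect a large gain. For an unconstrained quadratic, optimizing over past directions is the preconditioned conjugate gradient method. It reduces the iteration count from $O(\kappa\log(1/\epsilon))$ to $O(\sqrt\kappa\log(1/\epsilon))$, where $\kappa$ is the condition number of $H^{-1}\bar Q$.

In this work, we prove that none of these changes improves the worst-case rate for (2). We assume a zero starting point and exact solutions of the sub-problems of Lee & Roth. After each round, the method may pick any feasible point supported on the instances touched so far, even with full knowledge of the data.

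- For L2-SVM with $K=2$, the worst-case relative error after $t$ rounds is at least $\frac1{72}\left(\frac{\kappa-1}{\kappa+1}\right)^{2t}$. BQO-E achieves this expression without the factor $1/72$. Hence the worst-case number of rounds can be reduced by at most $1.1\kappa+1$, however high the accuracy. For every $K\ge2$, the order $\kappa\log(1/\epsilon)$ is optimal in this class.
- For L1-SVM with two equally loaded machines and $\|x_i\|\le1$, scale the objective by $\lambda=1/(Cl)$. For small $\lambda$ and $\epsilon$, the worst case over all $l$ is $\Theta(1/(\lambda\epsilon))$ rounds, and BQO-E attains this order.

The upper bounds follow from known analyses, and our contribution is the lower bounds. To our knowledge, earlier lower bounds either leave room for square-root acceleration or restrict the step rule, the memory, or the sparsity of the oracle.

Section 2 defines the class of methods and proves the bounds. Section 3 compares them with earlier work, and Section 4 concludes.

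## 2. Lower Bounds for Distributed Box-Constrained Quadratic Optimization

We first fix notation. Machine $k$ stores the instances indexed by $J_k$. Only the products $y_ix_i$ matter, so our examples take $y_i=1$; other labels are obtained by flipping signs. We write $\|u\|_A^2=u^TAu$, $w(\alpha)=\sum_i\alpha_iy_ix_i$, and $w^t=w(\alpha^t)$. Optimal solutions are $\alpha^*$ and $w^*=w(\alpha^*)$, and $E(\alpha)\equiv f(\alpha)-f(\alpha^*)$.

For feasible $\alpha$, expanding $f$ around $\alpha^*$ and using the strong convexity of $f^P$ give
$$\min\{E(\alpha),\ f^P(w(\alpha))-f^P(w^*)\}\ \ge\ \tfrac12\|w(\alpha)-w^*\|^2.\tag{3}$$
We will bound the right-hand side from below, so our lower bounds apply to both the primal and the dual error.

### 2.1. Algorithms

Let $\tilde Q$ be $Q$ with the entries that link different machines set to zero. Lee & Roth use $H=\tilde Q+sI$ for L2-SVM and $H=\tilde Q+\tau I$, with $\tau>0$, for L1-SVM. One *round* computes
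$$\Delta\alpha^t\in\arg\min_d\ \Big\{\nabla f(\alpha^t)^Td+\tfrac12\|d\|_H^2\ :\ 0\le\alpha_i^t+d_i\le U\ \ \forall i\Big\},\tag{4}$$
which separates across machines. Our L1-SVM lower bound also allows $\tau=0$, with any choice of minimizer. BQO-E takes $\alpha^{t+1}$ to be the best feasible point on the ray $\alpha^t+\eta\Delta\alpha^t$, $\eta\ge 0$.

**Definition 2.1** *Let $S_0=\emptyset$ and $S_{t+1}=S_t\cup\{i:\Delta\alpha^t_i\ne0\}$. A **feasible working-set method** is any rule under which every $\alpha^t$ is feasible for (2) and vanishes outside $S_t$.*

In particular, $\alpha^0=0$. The rule may be randomized, may increase $f$, and may use unlimited computation and communication. The class contains BQO-E, its Armijo variant, the averaging method of Pechyony et al. (2011), and all the modifications listed in Section 1. It also covers returning an averaged or best-so-far iterate.

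For L2-SVM, define $\kappa\equiv\lambda_{\max}(H^{-1}\bar Q)/\lambda_{\min}(H^{-1}\bar Q)$. The following upper bounds are derived from known arguments in Appendix A.1.

**Lemma 2.2** *The iterates of BQO-E, started at zero, satisfy the following.*

*(a) For L2-SVM, $E(\alpha^t)\le(1-1/\kappa)^tE(0)$. If $K=2$, then $E(\alpha^t)\le\left(\frac{\kappa-1}{\kappa+1}\right)^{2t}E(0)$.*

*(b) For L1-SVM with $K=2$, $|J_1|=|J_2|$, $\|x_i\|\le1$, $Cl\ge1$ and $l\ge2\tau$, we have $E(\alpha^t)\le4(Cl)^2/t$.*

### 2.2. Analysis for L2-SVM

**Theorem 2.3** *Let $\kappa_0>1$, $C>0$, $K\ge2$ and $T\ge1$, and put $\rho=(\kappa_0-1)/(\kappa_0+1)$. There is an L2-SVM data set on $K$ machines, with $n=K+6$, $l=8T+K+4$ and $\kappa\le\kappa_0$, on which every feasible working-set method satisfies*
$$\tfrac12\|w^t-w^*\|^2\ \ge\ \tfrac1{72}\,\rho^{2t}E(0),\qquad t=0,\dots,T.$$

The proof has three parts. We build nested cones in $\mathbf R^3$ that a projected iteration can cross only one at a time. We then turn their generators into training instances, arranged so that (4) reveals only one cone per round. Finally, we bound the distance from each cone to the solution.

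**A slowly expanding family of cones:** Let $\mu=1-\rho$, $\omega=\sqrt{1-\rho^2}$, and
$$\theta_t\equiv\frac1{6\rho^{-t}-4},\qquad\text{so that}\quad\tfrac12=\theta_0>\theta_1>\cdots>0.$$
Writing $a=(p,u,q)$, define
$$\Omega\equiv\{a:p\ge0,\ 0\le q\le\omega u\},\qquad\Omega_t\equiv\{a\in\Omega:u\ge\theta_tp\}.$$
Then $\Omega_0\subset\dots\subset\Omega_T\subset\Omega\subset\mathbf R^3_+$.

Since $(6x-4)^2+1<36x^2$ for $x\ge1$, we have $\theta_t^2/(1+\theta_t^2)>\rho^{2t}/36$. We can therefore fix $\zeta\in(0,\theta_T)$ with $\zeta^2\le\mu$ and
$$d_t^2\equiv\frac{(\theta_t-\zeta)^2}{1+\theta_t^2}>\frac{\rho^{2t}}{36},\qquad t=0,\dots,T.\tag{5}$$
Set
$$M\equiv\rho\begin{pmatrix}\rho&0&-\omega\\0&1&0\\-\omega&0&-\rho\end{pmatrix},\qquad\hat a\equiv(1,\zeta,0),\qquad b\equiv(I-M)\hat a=(\omega^2,\ \mu\zeta,\ \rho\omega).$$
The matrix $M/\rho$ is symmetric and orthogonal, so $\|M\|=\rho$. The entries of $b$ are positive, and $\|b\|\le2$. Let $\Phi(a)$ be the Euclidean projection of $b+Ma$ onto $\Omega$.

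The ratio $u/p$ measures how far $a$ is from the ray through $\hat a$. A method could try to reduce this ratio quickly by scaling $a$ down before applying $\Phi$. The coordinate $q$ prevents this, because a small $p$ activates the constraint $q\le\omega u$ and pushes $u$ back up.

**Lemma 2.4** *There is $\xi\in(0,1]$ with the following property. If $0\le t<T$, $a\in\Omega_t$, $a'\in\Omega$ and $\|a'-\Phi(a)\|\le\xi\,b^T\Phi(a)$, then $a'\in\Omega_{t+1}$.*

**Proof:** Let $a=(p,u,q)\in\Omega_t$ and $\Phi(a)=(p^+,u^+,q^+)$. The vector $h=b+Ma$ has entries
$$h_1=\omega^2+\rho^2p-\rho\omega q,\qquad h_2=\mu\zeta+\rho u,\qquad h_3=\rho\omega(1-p)-\rho^2q.$$
The set $\Omega$ is the product of a half-line and a planar wedge, and $h_2\ge0$. Hence
$$p^+=\max(h_1,0)\le\omega^2+\rho^2p,\qquad u^+=h_2+\frac{\omega}{1+\omega^2}\max(0,\,h_3-\omega h_2).$$

Put $\chi=\theta_t/(1+2\omega^2\theta_t)$. Then $0<\chi\le\frac12\le\frac1{1+\omega^2}$ and $(1-2\chi\omega^2)\theta_t=\chi$. Using $h_2\ge\rho u$ and $\rho^2q\le\rho\omega u$, and then $u\ge\theta_tp$, we obtain
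$$\begin{aligned}u^+&\ge h_2+\chi\omega(h_3-\omega h_2)=(1-\chi\omega^2)h_2+\chi\omega h_3\\&\ge\rho\left[(1-2\chi\omega^2)u+\chi\omega^2(1-p)\right]\\&\ge\rho\chi\left[p+\omega^2(1-p)\right]=\rho\chi(\omega^2+\rho^2p)\ \ge\ \rho\chi\,p^+.\end{aligned}$$
Moreover, $2\omega^2<4(1-\rho)$ gives
$$\frac1{\rho\chi}=\frac{1/\theta_t+2\omega^2}{\rho}<\frac{1/\theta_t+4(1-\rho)}{\rho}=\frac1{\theta_{t+1}}.$$

Thus $\Phi(a)$ lies in the cone $\{(p,u,q)\in\Omega:u\ge\rho\chi p\}$, and the linear function $u-\theta_{t+1}p$ is positive at every nonzero point of this cone. The slice of the cone on which $b^T(p,u,q)=1$ is compact, so the function has a positive minimum there. By homogeneity, the claim holds for this $t$ and all small $\xi$. Take the smallest of the $T$ resulting values. ■

**The data set:** For $1\le t\le T$, the cone $\Omega_t$ is generated by
$$(0,1,0),\quad(0,1,\omega),\quad(1,\theta_t,0),\quad(1,\theta_t,\omega\theta_t).$$
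We call these the generators of *level* $t$. Level $T+1$ consists of the generators $(1,0,0)$, $(0,1,0)$ and $(0,1,\omega)$ of $\Omega$. Rescale each generator $z$ so that $b^Tz=1$, and let $R\ge1$ bound the resulting norms.

Choose $\bar\gamma\in(0,\xi/4]$, to be made small later, and set
$$\gamma_t\equiv\bar\gamma\left(\frac{\xi}{13R}\right)^{T+1-t}\quad(1\le t\le T+1),\qquad s\equiv\gamma_1^2.\tag{6}$$
We work with $C=1/(2s)$ and $K=2$ for now. Define
$$G\equiv\begin{pmatrix}I&-M\\-M&I\end{pmatrix}\succeq\mu I.$$
For every generator $z$ of level $t$, machines 1 and 2 respectively receive the instances
$$\big(G^{1/2}(z,0),\ \gamma_t,\ 0\big)\in\mathbf R^8\qquad\text{and}\qquad\big(G^{1/2}(0,z),\ 0,\ \gamma_t\big)\in\mathbf R^8.$$
This gives $l=8T+6$.

Let $z_i$ and $\ell(i)$ be the generator and the level of instance $i$. With $a_k=\sum_{i\in J_k}\alpha_iz_i$ and $\Gamma_k=\sum_{i\in J_k}\gamma_{\ell(i)}\alpha_i$, the dual objective is
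$$f(\alpha)=\sum_{k=1}^2\Big(\tfrac12\|a_k\|^2-b^Ta_k+\tfrac12\Gamma_k^2\Big)-a_1^TMa_2+\tfrac s2\|\alpha\|^2.\tag{7}$$
The terms $\Gamma_k^2$ make the local solvers prefer low levels. They are quadratic, so this preference holds however large $\alpha$ is.

**Lemma 2.5** *Let $0\le t<T$, and let $\alpha\ge0$ be supported on levels at most $t$. Then the solution $\Delta\alpha$ of (4) at $\alpha$ is supported on levels at most $t+1$.*

**Proof:** By symmetry, consider machine 1. The matrices $H$ and $\bar Q$ have the same diagonal blocks, so this machine minimizes $f$ over its own variables with the others fixed. By (7), $\beta\equiv(\alpha+\Delta\alpha)_{J_1}$ minimizes
$$\tfrac12\Big\|\sum_i\beta_iz_i-h\Big\|^2+\tfrac12\Big(\sum_i\gamma_{\ell(i)}\beta_i\Big)^2+\tfrac s2\|\beta\|^2\quad\text{over }\beta\ge0,\tag{8}$$
where $h=b+Ma_2$ and $a_2\in\Omega_t$. Write
$$a^+=\sum_i\beta_iz_i,\quad\Gamma=\sum_i\gamma_{\ell(i)}\beta_i,\quad r=h-a^+,\quad\bar a=\Phi(a_2),\quad m=b^T\bar a.$$

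We first show that $a^+$ is close to $\bar a$. We have $\bar a=\sum_ic_iz_i$ for some $c\ge0$, and necessarily $\sum_ic_i=m$. Comparing $\beta$ with $c$ in (8) gives
$$\|a^+-h\|^2\le\|\bar a-h\|^2+2\bar\gamma^2m^2.$$
Since $\bar a$ is the projection of $h$ onto $\Omega$ and $a^+\in\Omega$, we also have $\|a^+-h\|^2\ge\|a^+-\bar a\|^2+\|\bar a-h\|^2$. Therefore
$$\|a^+-\bar a\|\le2\bar\gamma m\le\xi m/2.\tag{9}$$

Suppose that $\beta_i>0$ for some $i$ with $\ell(i)\ge t+2$. Then $\Gamma>0$ and $a^+\neq0$, so (9) forces $m>0$. Consider
$$a'\equiv a^++\frac{\xi m}{2R}z_i\in\Omega.$$
By (9), $\|a'-\bar a\|\le\xi m$, and Lemma 2.4 gives $a'\in\Omega_{t+1}$. Hence $a'=\sum_{\ell(j)=t+1}c'_jz_j$ with $c'\ge0$ and $\sum_jc'_j=b^Ta'\le3m$.

The optimality conditions of (8) are
$$z_j^Tr\le\gamma_{\ell(j)}\Gamma+s\beta_j\quad\text{for all }j,\qquad\text{with equality if }\beta_j>0.$$
The equalities imply $(a^+)^Tr\ge0$ and $z_i^Tr\ge\gamma_{t+2}\Gamma$. Since $s\beta_j=\gamma_1^2\beta_j\le\gamma_1\Gamma$, the inequalities imply $z_j^Tr\le2\gamma_{t+1}\Gamma$ whenever $\ell(j)=t+1$. The two expressions for $a'$ now give
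$$\frac{\xi m}{2R}\gamma_{t+2}\Gamma\ \le\ (a')^Tr\ \le\ 6m\gamma_{t+1}\Gamma.$$
Thus $\gamma_{t+2}/\gamma_{t+1}\le12R/\xi$, contradicting (6). ■

**Proof of Theorem 2.3:** For every $\alpha\in\mathbf R^l$, (7) gives
$$|\alpha^T(\bar Q-H)\alpha|=2|a_1^TMa_2|\le\rho(\|a_1\|^2+\|a_2\|^2)\le\rho\|\alpha\|_H^2.$$
The spectrum of $H^{-1}\bar Q$ therefore lies in $[1-\rho,1+\rho]$, and $\kappa\le\kappa_0$.

Next we locate the solution. Let $\hat w=(G^{1/2}(\hat a,\hat a),0,0)$ and $\hat m=b^T\hat a=\omega^2+\mu\zeta^2\le2\mu$. Because $G(\hat a,\hat a)=(b,b)$, we have $x_i^T\hat w=1$ for all $i$, and $\frac12\|\hat w\|^2=\hat m$. It follows that
$$f(\alpha)=\tfrac12\|w(\alpha)-\hat w\|^2+\tfrac s2\|\alpha\|^2-\hat m.\tag{10}$$
In particular, $E(0)\le\hat m\le2\mu$. Since $\hat a\in\Omega$, some $\hat\alpha\ge0$ has $a_1=a_2=\hat a$, and it satisfies $f(\hat\alpha)+\hat m\le2\bar\gamma^2\hat m^2$. Applying (10) at $\alpha^*$ yields
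$$\|w^*-\hat w\|\le2\bar\gamma\hat m.\tag{11}$$

Now take any feasible working-set method. By Lemma 2.5 and induction, $S_t$ contains only levels at most $t$, for every $t\le T$. At $\alpha^t$, both $a_1$ and $a_2$ thus lie in $\Omega_t$. The distance from $\hat a$ to the half-space $u\ge\theta_tp$ is $d_t$, so
$$\tfrac12\|w^t-\hat w\|^2\ge\tfrac\mu2\big(\|a_1-\hat a\|^2+\|a_2-\hat a\|^2\big)\ge\mu d_t^2.$$
The inequalities (5) are strict and do not involve $\bar\gamma$. By (11), we can fix $\bar\gamma$, independently of the method, so that
$$\tfrac12\|w^t-w^*\|^2\ge(1+\sigma)\frac{\mu\rho^{2t}}{36}\ge(1+\sigma)\frac{\rho^{2t}}{72}E(0),\qquad t\le T,\tag{12}$$
for some $\sigma>0$.

To obtain the prescribed $C$, put $c=2sC$ and divide every instance by $\sqrt c$. Both $\bar Q$ and $H$ are then divided by $c$. The substitution $\alpha\mapsto c\alpha$ maps solutions of (4) to solutions of (4), preserves supports and $\kappa$, and multiplies $\|w^t-w^*\|^2$ and $E(0)$ by $c$.

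For $K>2$, give each additional machine one instance supported on a new feature of its own. The problem separates, and the new eigenvalues of $H^{-1}\bar Q$ equal one. If the new instances have large enough norms, $E(0)$ grows by a factor of at most $1+\sigma$. ■

**Corollary 2.6** *Consider the worst-case number of rounds needed to reach $E(\alpha^t)\le\epsilon E(0)$ over L2-SVM data sets with $\kappa\le\kappa_0$, where $0<\epsilon<1$.*

*(a) For $K=2$, no feasible working-set method improves on BQO-E by more than $1.1\kappa_0+1$ rounds.*

*(b) For $K\ge2$, $\kappa_0\ge2$ and $\epsilon\le1/100$, the optimal number in this class is $\Theta(\kappa_0\log(1/\epsilon))$, with absolute constants, and BQO-E attains this order.*

**Proof:** Theorem 2.3 with large $T$, together with (3), shows that at least $\log(1/(72\epsilon))/(2\log(1/\rho))$ rounds are needed. For $K=2$, Lemma 2.2 shows that $\lceil\log(1/\epsilon)/(2\log(1/\rho))\rceil$ rounds of BQO-E suffice. For any $K$, $\lceil\kappa_0\log(1/\epsilon)\rceil$ rounds suffice. Both claims follow from $2/\kappa_0\le\log(1/\rho)\le2/(\kappa_0-1)$ and $(\log72)/4<1.1$. ■

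### 2.3. Analysis for L1-SVM

For L1-SVM, $\bar Q$ can be singular, so we measure difficulty by $Cl$ for data in the unit ball. The obstruction now comes from the upper bounds $\alpha_i\le C$.

**Theorem 2.7** *Let $T\ge1$ and $\tau\ge0$. Let $l$ be a multiple of $8T$ with $l>128\tau T^2$, and suppose $10\le Cl\le16T$. There is an L1-SVM data set of $l$ instances in the unit ball of $\mathbf R^4$, split equally between two machines, on which every feasible working-set method satisfies*
$$\tfrac12\|w^t-w^*\|^2\ge\frac{(Cl)^2}{512\,T},\qquad t=0,\dots,T.$$

**Proof:** Define
$$N=2T,\quad\Lambda=\frac{Cl}4,\quad\delta=\frac{\Lambda}{4N},\quad\delta_j=\delta\Big(2-\frac jN\Big),\quad g=\frac1{\sqrt\Lambda},\quad\nu=\sqrt{\frac\delta{2\Lambda}}.$$
The assumptions give $\Lambda\ge\frac52$, $\delta\le\frac12$, and
$$\tau C<\frac{\delta}{2N}\le\frac18.\tag{13}$$
Each machine holds $l/4$ copies of an *anchor*, and $l/(4N)$ copies of an instance of *group* $j$ for each $j=1,\dots,N$:

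| | Anchor | Group $j$ |
|---|---|---|
| Machine 1 | $(0,0,g,0)$ | $(1/\sqrt2,\ \nu,\ (1-\delta_j)g,\ 0)$ |
| Machine 2 | $(0,0,0,g)$ | $(-1/\sqrt2,\ \nu,\ 0,\ (1-\delta_j)g)$ |

All squared norms are at most $\frac12+\frac5{4\Lambda}\le1$. On each machine, the dual variables of one group sum to at most $\Lambda/N=4\delta$, and those of the anchors to at most $\Lambda$.

*The solution.* Set all group variables to $C$. On each machine, give the anchors total weight $(\Lambda/N)\sum_j\delta_j\le\Lambda$. The resulting model is $(0,2\nu\Lambda,1/g,1/g)$. Its margin violation $1-x_i^Tw$ is zero on anchors and $\delta_j-\delta\ge0$ on group $j$. The optimality conditions of (2) hold, so this model is $w^*$.

*One new group per round.* We claim that $S_t$ contains no group with index above $t$. This holds for $t=0$. Assume it for $t$, and by symmetry consider machine 1. Put
$$\beta=\alpha^t+\Delta\alpha^t,\qquad v=w^t+\sum_{i\in J_1}\Delta\alpha_i^tx_i,\qquad r_i=1-x_i^Tv.$$
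For $i\in J_1$, the partial derivative of (4) at its solution is $\tau\Delta\alpha_i^t-r_i$. Therefore
$$\beta_i<C\ \Rightarrow\ r_i\le\tau C,\qquad\qquad\alpha_i^t=0<\beta_i\ \Rightarrow\ r_i\ge0.\tag{14}$$
If every anchor of machine 1 has $\beta_i=C$, then $gv_3\ge g^2\Lambda=1$. Otherwise (14) applies to some anchor. In both cases,
$$gv_3\ge1-\tau C\ge\tfrac12.\tag{15}$$

Suppose that $\beta_i>0$ for some $i\in J_1$ in a group $j\ge t+2$. Then $r_i\ge0$. By (13) and (15), every $i'\in J_1$ in a group $j'<j$ has
$$r_{i'}=r_i+(\delta_{j'}-\delta_j)gv_3\ge\frac\delta{2N}>\tau C,$$
so $\beta_{i'}=C$. The groups of machine 1 thus have total weight at least $4\delta(t+1)$ in $\beta$. Those of machine 2 have total weight at most $4\delta t$ in $\alpha^t$. Hence $v_1/\sqrt2\ge2\delta$. Since also $v_2\ge0$,
$$r_i\le1-2\delta-(1-\delta_j)(1-\tau C)\le\delta_j+\tau C-2\delta<0.$$
This contradiction proves the claim.

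*The error.* For $t\le T=N/2$, the claim gives $w^t_2\le2\nu\Lambda t/N\le\nu\Lambda$, while $w_2^*=2\nu\Lambda$. Therefore
$$\tfrac12\|w^t-w^*\|^2\ge\tfrac12\nu^2\Lambda^2=\frac{\delta\Lambda}4=\frac{(Cl)^2}{512\,T}.\qquad■$$

**Corollary 2.8** *Fix $\tau>0$, $0<\lambda\le1/10$ and $0<\epsilon\le1/100$. Consider L1-SVM data sets in the unit ball, of any size $l\ge2\tau$, split equally between two machines, with $C=1/(\lambda l)$. To reach $E(\alpha^t)/(Cl)\le\epsilon$, every feasible working-set method needs at least $1/(512\lambda\epsilon)$ rounds in the worst case, even with $n=4$. BQO-E needs at most $\lceil4/(\lambda\epsilon)\rceil$.*

**Proof:** The integer $T=\lceil1/(512\lambda\epsilon)\rceil-1$ is at least $\max\{1,1/(16\lambda)\}$. Theorem 2.7 therefore applies for a suitably large $l$. Through round $T$, the scaled error is at least $1/(512\lambda T)>\epsilon$. The upper bound is Lemma 2.2(b). ■

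Appendix A.3 of Lee & Roth (2015) describes the iteration complexity of the scaled problem as independent of $l$ and $n$. Corollary 2.8 shows that their $O(\log(1/\epsilon))$ bound cannot hold uniformly over data sets of all sizes, even with $\lambda$, $\tau$, $K$, $n$ and the data radius fixed. Their theorem for each fixed data set is unaffected, since its error-bound constant depends on the data.

### 2.4. Practical Issues

The lower bounds indicate what a faster solver must change. For L2-SVM on two machines, it is enough to solve (4) at points outside the box. The next statement applies an idea of Chambolle & Pock (2015) and is proved in Appendix A.2.

**Proposition 2.9** *Consider L2-SVM with $K=2$, and drop from Definition 2.1 the requirement that intermediate iterates be feasible. Then a feasible point with $E(\alpha)\le\epsilon E(0)$ can be reached in $O(\sqrt\kappa\log(2/\epsilon))$ rounds.*

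In this setting, feasibility alone therefore costs a factor of order $\sqrt\kappa$ or more in the worst case.

The hard data set must depend on $T$. Suppose that $H\succ0$ and that each $\alpha^t$ minimizes $f$ over the feasible points supported on $S_t$. If $\alpha^t$ is not optimal, then $\Delta\alpha^t$ is a feasible descent direction (Lee & Roth, 2015, Lemma 2.1), so it must touch a new instance. This method terminates within $l$ rounds. For fixed $K$, the size $l=O(T)$ in Theorem 2.3 is thus of the smallest possible order.

Our results concern worst-case data and partitions, a zero starting point, and exact solutions of (4). They do not cover inexact local solvers, or other model matrices such as that of DisDCA (Yang, 2013). Theorem 2.3 controls the condition number of $H^{-1}\bar Q$, while that of $\bar Q$ itself is very large in the construction. Theorem 2.7 needs $\tau C$ to be small, which holds for large $l$ when $C=1/(\lambda l)$.

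## 3. Related Works

Lee & Chang (2020) extend the algorithm of Lee & Roth (2015) to general regularized risk minimization and inexact local solvers. They prove upper bounds and treat acceleration as a separate outer procedure. Ma et al. (2015) prove $O(1/\epsilon)$ bounds for fixed-step methods with Lipschitz losses. Re-optimizing over constraints found by local solvers appears in the cascade SVM (Graf et al., 2004) and in the supporting-halfspace extension of Dykstra's algorithm (Pang, 2016). Definition 2.1 permits such re-optimization on top of (4), although the sub-problems of those algorithms are not all of this form.

The closest exact rate is due to Taylor et al. (2018). They show that $\left(\frac{\kappa-1}{\kappa+1}\right)^2$ is the worst-case contraction factor of the proximal gradient method, with the best fixed step or with an exact search over the proximal parameter. Their tight examples are unconstrained quadratics in at most two variables, which a search over past directions solves in two steps. Theorem 2.3 shows that, with two blocks and nonnegativity constraints, the same rate persists under every feasible working-set rule. Kuruzov et al. (2026) prove that certain exact subspace methods with restricted memory fail to accelerate on smooth strongly convex functions. Our objective is quadratic and our memory is unrestricted.

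Gladin & Ibodova (2026) give a two-variable SVM dual on which cyclic coordinate descent creeps along a null direction of the Hessian, at a speed set by a small margin. The same slow motion underlies Theorem 2.7. Their bound concerns one algorithm, and a joint optimization over the two variables removes the difficulty. Our ordered groups rule out that remedy.

Revealing coordinates one at a time is the classical lower-bound technique of Nemirovski & Yudin (1983), and Definition 2.1 is analogous to the zero-respecting methods of Carmon et al. (2020). Arjevani & Shamir (2015) apply the technique to distributed optimization. Their class includes accelerated methods, so their bounds have square-root dependence on the conditioning. Unaccelerated lower bounds are known for bundle methods (Saha et al., 2009), Frank-Wolfe methods (Jaggi, 2013), methods that add one constraint at a time (Pang, 2015), and sparse projection oracles (Garber, 2026). There, the number of cuts, atoms or coordinates gained per call is limited by the definition of the method. Sub-problem (4) may touch any number of instances, so in our constructions the data must enforce the limit.

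## 4. Conclusions

We determined how much the algorithm of Lee & Roth can gain in the worst case from any feasible update on the instances touched by its exactly solved sub-problems, starting from zero. For L2-SVM on two machines, the gain is at most a factor of 72 in the error, so the linear rate is unchanged. For L1-SVM with normalized data on two equally loaded machines, the gain is at most a constant factor in the number of rounds, in the worst case over sample sizes. The exact rate for more than two machines and the effect of inexact local solvers remain open.

## Supplementary Materials

## A. Details of the Upper Bounds

### A.1. Proof of Lemma 2.2

Write $E_t=E(\alpha^t)$ and $D=\alpha^*-\alpha^t$. Suppose that $\bar Q\preceq LH$ with $L\ge1$. The step size $1/L$ is feasible, and $xD$ is feasible in (4) for every $x\in[0,1]$. Since $\nabla f(\alpha^t)^TD=-E_t-\frac12\|D\|_{\bar Q}^2$, exact line search gives
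$$\begin{aligned}E_{t+1}-E_t&\le\frac1L\Big(\nabla f(\alpha^t)^T\Delta\alpha^t+\tfrac12\|\Delta\alpha^t\|_H^2\Big)\\&\le\frac1L\Big(-xE_t-\tfrac x2\|D\|_{\bar Q}^2+\tfrac{x^2}2\|D\|_H^2\Big).\end{aligned}\tag{16}$$

(a) The trace of $H^{-1}\bar Q$ is $l$, so its extreme eigenvalues satisfy $\lambda_{\min}\le1\le\lambda_{\max}$. Taking $L=\lambda_{\max}$ and $x=\lambda_{\min}$ in (16) gives $E_{t+1}\le(1-1/\kappa)E_t$.

For $K=2$, changing the signs of the variables in one block transforms $\bar Q$ into $2H-\bar Q$ and leaves $H$ unchanged. The extreme eigenvalues are therefore $1\pm\frac{\kappa-1}{\kappa+1}$.

Theorem 3.3 of Taylor et al. (2018) concerns the sum of an $L$-smooth, $m$-strongly convex function and a closed proper convex function. It states that a proximal gradient step of length $\eta\in[0,2/L]$ multiplies the objective error by at most $\max\{|1-\eta L|,|1-\eta m|\}^2$. In the inner product defined by $H$, the point $\alpha^t+\Delta\alpha^t$ is such a step with $\eta=1$. Exact line search does at least as well, which proves the second claim.

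(b) Here $\bar Q\preceq2H$ and $\|D\|_H^2\le2(Cl/2)^2+\tau C^2l\le(Cl)^2$. Also $E_t\le E_0\le Cl\le(Cl)^2$. Taking $L=2$ and $x=E_t/(Cl)^2$ in (16) gives
$$E_{t+1}\le E_t-\frac{E_t^2}{4(Cl)^2}.$$
While the error is positive, $1/E_t$ thus increases by at least $1/(4(Cl)^2)$ per round. ■

### A.2. Proof of Proposition 2.9

Write $\alpha=(u,v)$ according to the two machines, and let $H_1$ be the first block of $H$. For arbitrary $u$, let $v(u)$ be the unique minimizer of $f(u,\cdot)$ over $v\ge0$, and put $\varphi(u)=f(u,v(u))$. Then $\nabla\varphi(u)=\nabla_uf(u,v(u))$.

The function $\varphi-\frac12\|\cdot\|_{H_1}^2$ is a minimum of affine functions, so it is concave. Since $\bar Q\succeq H/\kappa$, the function $\varphi-\frac1{2\kappa}\|\cdot\|_{H_1}^2$ is a partial minimum of a convex function, so it is convex. Thus $\varphi$ is $1$-smooth and $(1/\kappa)$-strongly convex in the norm defined by $H_1$.

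In this norm, a unit projected gradient step for $\varphi$ at $u$ equals $\arg\min_{u'\ge0}f(u',v(u))$. Two rounds of (4) compute it: the first returns $v(u)$ and the second returns $u'$.

Start from $u^{-1}=u^0=0$, and obtain $u^{j+1}$ by applying this step at the possibly infeasible point
$$u^j+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(u^j-u^{j-1}).$$
All these points are supported on touched instances. The standard bound for this accelerated scheme (Beck, 2017, Theorem 10.42) gives
$$\varphi(u^j)-f(\alpha^*)\le(1-\kappa^{-1/2})^j\Big(\varphi(0)-f(\alpha^*)+\tfrac1{2\kappa}\|u^*\|_{H_1}^2\Big)\le2(1-\kappa^{-1/2})^jE(0).$$
One further round produces the feasible point $(u^j,v(u^j))$, whose objective value is $\varphi(u^j)$. ■
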